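\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}

\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cost}{\mathtt{Cost}}
\newcommand{\supp}{\mathtt{supp}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\dist}{\mathtt{d}}
\newcommand{\one}{\mathbf{1}}

\title{Lower Bounds For $k$-Sparse Wasserstein Barycenter With Outliers\\ in the Plane and on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-sparse Wasserstein Barycenter (WB) with outliers summarizes several distributions by $k$ weighted points, while ignoring a prescribed amount of mass in each distribution. Yang and Ding gave approximation algorithms that exceed either the support budget or the outlier budget, and asked whether local search yields a PTAS in low dimension. We give a negative answer. First, we prove that the problem is NP-hard to approximate within $1+1/e-\epsilon$ \emph{in the Euclidean plane}. This holds even if the algorithm may use $n^{1-\delta}$ extra support points and discard $n^{1-\delta}$ extra outliers, where $n$ is the size of each distribution. Further, one outlier per distribution makes the problem strongly NP-hard \emph{on the line}, where it is polynomial without outliers. Finally, we show by an example with two distributions on the line that multi-swap local search has an unbounded locality gap, however many extra locations it is given.
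\end{abstract}

\section{Introduction}

Consider finite weighted point sets $P,Q\subset\mathbb{R}^d$ with weight functions $w_P,w_Q$ and equal total weights. A flow from $P$ to $Q$ consists of numbers $f(p,q)\ge0$ such that each $p$ sends $w_P(p)$ and each $q$ receives $w_Q(q)$. For $l\ge1$, the \textbf{Wasserstein distance} is
\[
\W(P,Q)=\min_f\Big(\sum_{p,q}f(p,q)\,\|p-q\|^l\Big)^{1/l}.
\]
We take $l=2$ unless stated otherwise. A \textbf{$k$-sparse Wasserstein Barycenter (WB)} of $P_1,\dots,P_m$ is a weighted set $S$ of $k$ points that minimizes the average of $\W^2(P_j,S)$.

Yang and Ding~\cite{YD} introduced \textbf{$k$-sparse WB with outliers}. Here each $P_j$ has total weight $n$, the barycenter has total weight $n-z$, and every $P_j$ discards its own $z$ units. They obtained constant approximation factors in two ways: with $O(k+z)$ support points (for integer weights), or with $2z$ outliers. In low dimension, where their motivating example is a collection of 2D images, they reached the factor $1+\epsilon$ with a much larger support. Their paper ends by asking whether the local search method for $k$-means with outliers~\cite{FKRS} gives a polynomial-time approximation scheme (PTAS) for this problem in low dimension.

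There are reasons to expect one. Local search is a PTAS for $k$-means in every fixed dimension~\cite{CKM,FRS}, and it also handles outliers if $(1+\epsilon)k$ centers are allowed~\cite{FKRS}. The plane looks especially favorable. Gadgets joined by non-crossing wires form a planar graph, and planar separators usually prevent such reductions from producing a constant gap. Nevertheless, no PTAS exists there unless $\mathrm{P}=\mathrm{NP}$. \textbf{We prove three lower bounds.}

\begin{itemize}
\item Our main result is that $k$-sparse WB with outliers is NP-hard to approximate within $1+1/e-\epsilon$ in $\mathbb{R}^2$, where $1+1/e\approx1.368$ (Theorem~\ref{the-plane}). The inputs are images of polynomial resolution with intensities in $\{0,1,2,3\}$. The reduction has no crossings because all the constraints share one wire. Each constraint is a separate input distribution, and that distribution uses its outliers to ignore the variables that do not concern it.

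\item On the line, the problem is strongly NP-hard and has no fully polynomial-time approximation scheme (FPTAS), already for integer weights and $z=1$ (Theorem~\ref{the-line}). For $z=0$ it can be solved exactly in polynomial time.

\item Local search fails unconditionally, even in its bi-criteria form. For $d=1$, $m=2$ and $z=1$, swaps of size $\rho$ leave a gap of at least $k/(\rho+1)$, whatever the number of locations maintained by the search (Theorem~\ref{the-local}).
\end{itemize}

\begin{remark}
Theorem~\ref{the-plane} tolerates an additive violation of $n^{1-\delta}$ in both budgets, for any constant $\delta>0$. So the support in the $(1+\epsilon)$-approximation of~\cite[Theorem 3]{YD} cannot be reduced even to $k+k^{1-\delta}$, unless $\mathrm{P}=\mathrm{NP}$. We do not exclude a planar scheme that uses $(1+\epsilon)k$ points or $2z$ outliers and is based on some other method.
\end{remark}

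\subsection{Related Works}

\textbf{Sparse barycenters.} Without a sparsity constraint, WB is polynomial in fixed dimension~\cite{AB1} and NP-hard in general, by a reduction from \textsc{Clique}~\cite{AB2}. The sparse problem is NP-hard in the plane~\cite{BP}, and in unbounded dimension it inherits the APX-hardness of $k$-means~\cite{ISZ}. For $z=0$ and fixed dimension, the factor $9+\epsilon$ of~\cite{YD} was improved to $5+\epsilon$~\cite{SMD} and then to $3+\epsilon$~\cite{CMSD}. The latter paper also proves a matching lower bound on the line. That bound concerns general fair $k$-means, where the groups may overlap, and it is not claimed for barycenters. We know of no earlier constant-factor lower bound for sparse barycenters in the plane, with or without outliers.

\textbf{Clustering with outliers.} Friggstad et al.~\cite{FKRS} showed that local search for $k$-means with outliers has an unbounded gap with exactly $k$ centers, and that $\epsilon k$ extra centers remove this gap. By Theorem~\ref{the-local}, extra centers no longer do so when $m=2$. Unweighted $k$-means with outliers is polynomial on the line~\cite{DN}. Colorful $k$-center, where each color has its own outlier budget, is inapproximable on the line because it is NP-hard to decide whether the optimum is zero~\cite{AAKZ}. We share with that reduction the use of one color per constraint, but the argument does not transfer. Our optimum is zero exactly when the $k$ largest values of $\min_j w_{P_j}(\cdot)$ add up to at least $n-z$, which is easy to test.

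\textbf{Techniques.} Transferring Feige's covering gap~\cite{Feige} to location problems goes back to Guha and Khuller~\cite{GK}. A dense chain of points is almost free to traverse under squared distances, and de Berg et al.~\cite{BNSWW} used such wires to prove APX-hardness of the traveling salesman problem under squared distances in $\mathbb{R}^3$. The new ingredient here is the sharing of one wire among all the constraints, which makes the third dimension unnecessary.

\section{Preliminaries}

We write $[N]=\{1,\dots,N\}$ and $\dist(p,C)=\min_{c\in C}\|p-c\|$. For a weighted set $P$, $w(P)$ is its total weight and $\supp(P)$ is its set of points of positive weight. The relation $P'\preceq P$ means that $w_{P'}\le w_P$ everywhere.

\begin{definition}[Wasserstein distance with outliers~\cite{YD}]
For $w(Q)\le w(P)$, let
\[
\W_-(P,Q)=\min\{\W(P',Q): P'\preceq P,\ w(P')=w(Q)\}.
\]
A minimizer $P'$ is called the \textbf{inliers of $P$ induced by $Q$}.
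\end{definition}

This is the quantity $\W_{-z}(P,Q)$ of~\cite{YD} with $z=w(P)-w(Q)$. Equivalently, we minimize over \emph{partial flows}, in which each $q$ receives exactly $w_Q(q)$ and each $p$ sends at most $w_P(p)$.

\begin{definition}[$k$-sparse WB with $z$ outliers~\cite{YD}]
Let $\PP=(P_1,\dots,P_m)$ be weighted sets, each of total weight $n>z$. For $w(S)\le n$, put
\[
\Cost(\PP,S)=\frac1m\sum_{j=1}^m\W_-^2(P_j,S).
\]
The problem is to minimize $\Cost(\PP,S)$ subject to $w(S)=n-z$ and $|\supp(S)|\le k$. The points of $S$ may lie anywhere in $\mathbb{R}^d$. The optimal value is denoted by $\OPT$.
\end{definition}

\begin{remark}
In~\cite{YD} the support has size exactly $k$. Our results hold under either convention, because the good solutions we exhibit have exactly $k$ points. For a given $S$, the cost can be computed by linear programming.
\end{remark}

We need two elementary facts. The first is also used in~\cite{YD}, and the second is weak duality.

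\begin{claim}\label{cl-tri}
If $w(S)=w(Q)\le w(P)$, then $\W_-(P,Q)\le\W_-(P,S)+\W(S,Q)$. If moreover $Q'\preceq Q$, then $\W_-(P,Q')\le\W_-(P,Q)$.
\end{claim}
\begin{proof}
Let $P'$ be the inliers induced by $S$. Then $\W_-(P,Q)\le\W(P',Q)\le\W(P',S)+\W(S,Q)$. For the second statement, scale down the flow entering each point of $Q$.
\end{proof}

\begin{claim}\label{cl-dual}
Let $w(Q)\le w(P)$. Suppose that $\psi\ge0$ and $\psi(q)-\psi(p)\le\|p-q\|^2$ for all $p\in\supp(P)$ and $q\in\supp(Q)$. Then
\[
\W_-^2(P,Q)\ge\sum_q\psi(q)w_Q(q)-\sum_p\psi(p)w_P(p).
\]
\end{claim}
\begin{proof}
A partial flow $f$ costs at least $\sum_{p,q}f(p,q)(\psi(q)-\psi(p))$. Each $q$ receives $w_Q(q)$, each $p$ sends at most $w_P(p)$, and $\psi(p)\ge0$.
\end{proof}

\textbf{Gap maximum coverage.} We use Feige's theorem~\cite{Feige} in the form proved by Ezra, Feldman and Schlesinger~\cite[Proposition 3.2]{EFS}.

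\begin{claim}[\cite{Feige,EFS}]\label{cl-feige}
Fix $M>1$ and $0<\eta<1/e$. Given an integer $t$ and subsets $A_1,\dots,A_N$ of a finite set $U$, each of size $|U|/t$, it is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes:] some $t$ of the sets cover $U$, and hence partition it.
\item[No:] for every $\beta\le M$, any $\beta t$ of the sets cover at most $(1-e^{-\beta}+\eta)|U|$ elements.
\end{description}
\end{claim}

We may assume $N>t$, since otherwise the question is trivial. We take $M=\ln(1/\eta)$, so that the bound of the No case also holds, trivially, for $\beta>M$. The concave function $1-e^{-\beta}$ lies below its tangent at $\beta=1$. Therefore, in the No case, for every integer $r\ge0$,
\begin{equation}\label{for-cover}
\text{any $r$ sets cover at most a fraction } 1-\frac2e+\frac{r}{et}+\eta \text{ of } U.
\end{equation}

\textbf{Transport on the line.} For a weighted set $P\subset\mathbb{R}$, its quantile function $x_P$ is the non-decreasing step function on $(0,w(P)]$ that takes each value $p$ on an interval of length $w_P(p)$. The monotone flow is optimal on the line~\cite[Section 2.2]{Villani}. So for $w(P)=w(Q)$,
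\begin{equation}\label{for-quant}
\W^2(P,Q)=\int_0^{w(P)}(x_P-x_Q)^2 .
\end{equation}

\section{Our Coverage based Reduction in the Plane}\label{sec-plane}

\paragraph{The reduction.} Take an instance of Claim~\ref{cl-feige}, where $1/\eta$ is an integer. Put
\[
L=2N/\eta,\qquad D=8L^2|U|/\eta,
\]
and let $T\ge1$ be an integer to be fixed later. The construction consists of $T$ identical rows and has three steps.

\begin{enumerate}[label=\textbf{(\arabic*)}]
\item \textbf{The reference set $R$.} Row $c\in[T]$ contains a \emph{wire}
\[
Y_c=\{(h/L,\,4c):h=0,1,\dots,2NL\},
\]
whose points have weight $2$. It also contains the \emph{sites} $a_{c,i}=(2i,\,4c+1)$, $i\in[N]$, which have weight $1$. Let $Y=\bigcup_cY_c$.

\item \textbf{A set $P_u$ for each $u\in U$.} Start from $R$. In every row $c$, move straight down the unit at each site $a_{c,i}$ with $u\in A_i$. The unit with the smallest such $i$ stops on the wire, at $(2i,4c)$, and we call it the \emph{spare unit}. The others go to $(2i,4c-1)$, which we also count as part of row $c$.

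\item \textbf{The instance.} The input $\PP$ consists of $D$ copies of $R$ and of the sets $P_u$. Thus $m=D+|U|$ and $n=2|Y|+TN$. We set
\[
k=|Y|+Tt,\qquad z=T(N-t),\qquad\text{so that}\quad n-z=2|Y|+Tt .
\]
\end{enumerate}

\begin{theorem}\label{the-plane}
Fix $\epsilon,\delta\in(0,1)$. Given an instance of $k$-sparse WB with $z$ outliers in $\mathbb{R}^2$ and a number $B>0$, it is NP-hard to distinguish the following cases:
\begin{enumerate}[label=(\roman*)]
\item $\OPT\le B$;
\item every $S$ with $|\supp(S)|\le k+n^{1-\delta}$ and $n-z-n^{1-\delta}\le w(S)\le n$ satisfies
\[
\Cost(\PP,S)>(1+1/e-\epsilon)\,B .
\]
\end{enumerate}
This holds even when all input weights are in $\{1,2,3\}$ and all input points lie on a grid of polynomial size. In particular, there is no polynomial-time $(1+1/e-\epsilon)$-approximation unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

The idea is easiest to see in one row. The many copies of $R$ force the barycenter to consist of the whole wire and $t$ sites, so the barycenter chooses $t$ sets. If $x\ge1$ of the chosen sets contain $u$, then $P_u$ must deliver $x$ units to sites where it has no mass. The spare unit travels along the wire almost for free and pays $1$ to climb to a site. Any further unit must also get onto the wire, so it pays $2$. Hence $P_u$ pays about $2x-1$ if $x\ge1$, and nothing if $x=0$. The average of $x$ over $U$ is $1$, so the average payment is about $2$ minus the covered fraction of $U$. The $T$ rows serve only to dilute violations of the budgets.

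The proof uses four lemmas. Lemma~\ref{lem-yes} treats the Yes case. Lemmas~\ref{lem-snap} and~\ref{lem-count} show that every cheap barycenter has nearly the intended form, and Lemma~\ref{lem-pot} bounds the payment of $P_u$ from below. We work with the rescaled cost
\[
\Phi(S)=\frac{m}{|U|}\Cost(\PP,S)=\frac{D}{|U|}\W_-^2(R,S)+F(S),\qquad
F(S)=\frac1{|U|}\sum_{u\in U}\W_-^2(P_u,S).
\]

\begin{lemma}\label{lem-yes}
In the Yes case, some $S$ with $|\supp(S)|=k$ and $w(S)=n-z$ has $\Phi(S)\le(1+\eta)T$.
\end{lemma}
\begin{proof}
Let the sets $A_i$, $i\in I$, partition $U$, where $|I|=t$. Let $S$ be the restriction of $R$ to the wires and to the sites $a_{c,i}$ with $i\in I$. It has the required size and weight, and $\W_-(R,S)=0$.

Fix $u$ and a row $c$. Exactly one $i\in I$ has $u\in A_i$, so $a_{c,i}$ is the only point of the row where $P_u$ has less weight than $S$. The spare unit is at $(2i_0,4c)$ for some $i_0\le i$. Let every wire point with first coordinate in $[2i_0,2i)$ send one unit to its right neighbor, and let $(2i,4c)$ send one unit to $a_{c,i}$. All the remaining weight of $S$ in this row is supplied in place. The row costs at most $2NL\cdot L^{-2}+1=1+\eta$.
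\end{proof}

\begin{lemma}\label{lem-snap}
Suppose that $|\supp(S)|\le k+\eta T$, that $n-z-\eta T\le w(S)\le n$, and that $\Phi(S)\le2T$. Then there is a set $Q\preceq R$ with
\begin{equation}\label{for-Q}
|\supp(Q)|\le k+\eta T,\qquad w(Q)\ge n-z-2\eta T,
\end{equation}
and $F(Q)\le\Phi(S)+\eta T$.
\end{lemma}
\begin{proof}
Let $R'$ be the inliers of $R$ induced by $S$, and let $\gamma=\W^2(R',S)$. Since $\Phi(S)\le2T$,
\[
\gamma\le\frac{2T|U|}{D}=\frac{\eta T}{4L^2}\le\frac{\eta^3T}{16}.
\]
Let $Q$ be the restriction of $R'$ to the points at distance less than $1/(2L)$ from $\supp(S)$. Distinct points of $R$ are at least $1/L$ apart, so each point of $S$ is this close to at most one of them. Thus $|\supp(Q)|\le|\supp(S)|$. All the weight of $R'$ outside $Q$ travels a distance of at least $1/(2L)$. So $w(S)-w(Q)\le4L^2\gamma\le\eta T$, which proves~(\ref{for-Q}).

By Claim~\ref{cl-tri}, $\W_-(P_u,Q)\le\W_-(P_u,R')\le\W_-(P_u,S)+\sqrt\gamma$ for every $u$. Minkowski's inequality gives
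\[
F(Q)\le\big(\sqrt{F(S)}+\sqrt\gamma\big)^2\le\Phi(S)+2\sqrt{2T\gamma}+\gamma\le\Phi(S)+\eta T.\qedhere
\]
\end{proof}

For $Q\preceq R$, let $r_c$ be the number of sites of row $c$ in $\supp(Q)$, and let $\sigma_c$ be their total weight in $Q$. Let $b_c=2|Y_c|-w_Q(Y_c)\ge0$ be the weight missing from the wire of row $c$. Denote by $r,\sigma,b$ the sums of these quantities over all rows.

\begin{lemma}\label{lem-count}
If $Q\preceq R$ satisfies~(\ref{for-Q}), then $\sigma\ge Tt-2\eta T$, $b\le6\eta T$ and $r\le Tt+4\eta T$.
\end{lemma}
\begin{proof}
We have $w(Q)=2|Y|-b+\sigma$. Every wire point outside $\supp(Q)$ contributes $2$ to $b$, so $|\supp(Q)|\ge|Y|-b/2+r$. Also $\sigma\le r$, because the sites have weight $1$ in $R$. Together with~(\ref{for-Q}), these facts give
\[
Tt+b-2\eta T\ \le\ \sigma\ \le\ r\ \le\ Tt+b/2+\eta T .
\]
Comparing the two ends yields $b\le6\eta T$, and the other two bounds follow.
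\end{proof}

\begin{lemma}\label{lem-pot}
Let $Q\preceq R$ and $u\in U$, and put $x_{u,c}=\sum_{i:\,u\in A_i}w_Q(a_{c,i})$. Then
\[
\W_-^2(P_u,Q)\ge\sum_{c=1}^T\big(2x_{u,c}-\one[x_{u,c}>0]-b_c\big).
\]
\end{lemma}
\begin{proof}
Call row $c$ \emph{active} if $x_{u,c}>0$. In an active row, set $\psi=2$ at the sites $a_{c,i}$ with $u\in A_i$, and $\psi=1$ on the wire. Set $\psi=0$ everywhere else. We check the condition of Claim~\ref{cl-dual} for two distinct points of the construction.
\begin{itemize}
\item If they lie on the same wire, their values of $\psi$ are equal.
\item If they are in the same row and exactly one is on the wire, their values differ by at most $1$ and their distance is at least $1$.
\item In every other case their distance is at least $2$, and their values differ by at most $2$.
\end{itemize}
An active row contributes $2x_{u,c}+2|Y_c|-b_c$ to $\sum\psi\, w_Q$. It contributes $2|Y_c|+1$ to $\sum\psi\, w_{P_u}$, since $P_u$ has one spare unit on the wire and no weight where $\psi=2$. The difference is $2x_{u,c}-1-b_c$. An inactive row contributes $0\ge-b_c$.
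\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-plane}]
Choose $\eta\le\epsilon/16$ with $1/\eta$ an integer. Each row has total weight $n_0=2(2NL+1)+N$, and $n=Tn_0$. Set $T=(n_0/\eta)^{\lceil1/\delta\rceil}$, so that
\[
n^{1-\delta}\le n_0T^{1-\delta}\le\eta T .
\]
Let $B=(1+\eta)T|U|/m$. By Lemma~\ref{lem-yes}, the Yes case implies (i).

In the No case, let $S$ obey the two budgets in (ii). We show that
\begin{equation}\label{for-goal}
\Phi(S)\ge(1+1/e-14\eta)\,T .
\end{equation}
We may assume $\Phi(S)\le2T$, and we take $Q$ from Lemma~\ref{lem-snap}. Each $A_i$ has size $|U|/t$, so the average of $x_{u,c}$ over $u\in U$ is $\sigma_c/t$. The elements with $x_{u,c}>0$ are covered by $r_c$ sets, so~(\ref{for-cover}) bounds their fraction. Averaging Lemma~\ref{lem-pot} over $u$, and then using Lemma~\ref{lem-count} and $t\ge1$, we obtain
\begin{align*}
F(Q)&\ge\frac{2\sigma}{t}-\Big(1-\frac2e+\eta\Big)T-\frac{r}{et}-b\\
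&\ge\Big[(2-4\eta)-\Big(1-\frac2e+\eta\Big)-\frac{1+4\eta}{e}-6\eta\Big]T
\ \ge\ \Big(1+\frac1e-13\eta\Big)T .
\end{align*}
Since $\Phi(S)\ge F(Q)-\eta T$, this proves~(\ref{for-goal}). Finally, $\eta\le\epsilon/16$ gives $1+1/e-14\eta>(1+1/e-\epsilon)(1+\eta)$, and (ii) follows.

For fixed $\epsilon$ and $\delta$, the integers $L,D,T$ are polynomial in $N+|U|$. So the reduction takes polynomial time, and all points lie on a grid of spacing $1/L$ and polynomial size.
\end{proof}

\textbf{The fraction of outliers.} Our instances have $z/n\le1/(4L)$. So the hardness does not depend on heavy contamination: it persists when the fraction of outliers tends to zero.

\textbf{Extension to other exponents.} Theorem~\ref{the-plane} holds with the same constant for every fixed $l>1$. The details are in Appendix~\ref{app-l}.

\section{Hardness on the Line}\label{sec-line}

For $z=0$ the one-dimensional problem is easy, by the familiar averaging of quantile functions~\cite{AC}. Indeed, let $\bar x=\frac1m\sum_jx_{P_j}$. By~(\ref{for-quant}), $\Cost(\PP,S)$ equals $\int(x_S-\bar x)^2$ plus a term independent of $S$. This is weighted $k$-means on the line, which dynamic programming solves in polynomial time.

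One outlier changes the picture. Discarding a point on the far left rather than on the far right shifts the entire monotone flow, and so couples distant parts of the barycenter. We use this to encode \textsc{Clique}~\cite{Karp}. Let $G=([N],E)$ be a graph with $E\neq\emptyset$, and let $2\le t\le N$ be the target clique size. Set $n=20N+1$, $z=1$ and $k=N+t$. There are two kinds of inputs.

\textbf{(1) The reference set $R$.} For each $v\in[N]$, it has two \emph{pair points} $10v-1$ and $10v+1$, each of weight $10$. It also has the point $-10N$ with weight $1$.

\textbf{(2) A set $P_{uv}$ for each edge $uv$ with $u<v$.} Put $\mu=5(u+v)+\frac12$ and $\Delta=10N$. The set consists of the three points $\mu-\Delta$, $\mu$, $\mu+\Delta$, with respective weights $20u$, $20(v-u)$, $20(N-v)+1$.

The input $\PP$ consists of the sets $P_{uv}$ and of $D$ copies of $R$, where $D$ is fixed below.

\begin{theorem}\label{the-line}
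For $d=1$, integer weights and $z=1$, the $k$-sparse WB with outliers problem is strongly NP-hard. It has no FPTAS unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

For $I\subseteq[N]$ with $|I|=t$, define $S_I$ as follows. For $v\in I$ it contains both points $10v\pm1$, each with weight $10$. For $v\notin I$ it contains the point $10v$ with weight $20$. Then $S_I$ has $k$ points and total weight $n-1$, and
\[
\W_-^2(R,S_I)\le c^*:=20(N-t).
\]
We call the interval $(20(v-1),20v]$ of quantiles \emph{block $v$}. Lemma~\ref{lem-edge} shows that $P_{uv}$ rewards $S_I$ exactly when both $u$ and $v$ are in $I$. Lemma~\ref{lem-stable} shows that every competitive barycenter is close to some $S_I$.

\begin{lemma}\label{lem-edge}
There is a positive integer $H_{uv}=O(N^3)$, computable in polynomial time and independent of $I$, such that
\[
\W_-^2(P_{uv},S_I)=H_{uv}-20N\cdot\one[u\in I\text{ and }v\in I].
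\]
\end{lemma}
\begin{proof}
Discard $\theta_1,\theta_2,\theta_3\ge0$ from the three points of $P_{uv}$, where $\theta_1+\theta_2+\theta_3=1$. The quantile function of what remains equals $\mu-\Delta$ up to $20u-\theta_1$, then $\mu$ up to $20v-\theta_1-\theta_2$, and $\mu+\Delta$ afterwards.

If $\theta_1=\theta_2=0$, this function has a constant value $q_i$ on each block $i$. By~(\ref{for-quant}), the cost is then
\[
H_{uv}:=\sum_{i=1}^N20(10i-q_i)^2+20t,
\]
which is an integer because $2q_i$ is an integer.

On the last unit interval of block $i$, the quantile function of $S_I$ equals $\xi_i=10i+\one[i\in I]$. So for general $\theta$ the cost is $H_{uv}$ plus
\begin{align*}
&\theta_1\big[(\xi_u-\mu)^2-(\xi_u-\mu+\Delta)^2\big]+(\theta_1+\theta_2)\big[(\xi_v-\mu-\Delta)^2-(\xi_v-\mu)^2\big]\\
&\qquad=\theta_1\Delta(4\mu-2\xi_u-2\xi_v)+\theta_2\Delta(2\mu+\Delta-2\xi_v)\\
&\qquad=2\theta_1\Delta\big(1-\one[u\in I]-\one[v\in I]\big)+\theta_2\Delta\big(10(N-v+u)+1-2\cdot\one[v\in I]\big).
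\end{align*}
The coefficient of $\theta_2$ is positive. The coefficient of $\theta_1$ is $-2\Delta=-20N$ if $u,v\in I$, and is non-negative otherwise. Minimizing over $\theta$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem-stable}
Suppose that $|\supp(S)|\le k$, $w(S)=20N$ and $\W_-^2(R,S)<c^*+1$. Then some $I\subseteq[N]$ of size $t$ satisfies
\[
\W_-^2(R,S)\ge c^*+\tfrac14\W^2(S,S_I).
\]
\end{lemma}
\begin{proof}
We first locate $C=\supp(S)$. Let $J_v=(10v-5,10v+5)$, let $s_v=|C\cap J_v|$, and let
\[
g_v=10\sum_{p=10v\pm1}\min\{16,\ \dist(p,C)^2\}.
\]
A point outside $J_v$ is at distance at least $4$ from both $10v\pm1$. So $g_v=320$ if $s_v=0$. If $C\cap J_v=\{y_v\}$, then $g_v\ge\min\{160,\ 20+20(y_v-10v)^2\}$. In all cases $g_v\ge20(2-s_v)$.

At most one unit of weight is discarded from the pair points, so $\sum_vg_v\le\W_-^2(R,S)+16<c^*+17$. Since $c^*=20(2N-k)$, this inequality reads
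\[
20\Big(k-\sum_vs_v\Big)+\sum_v\big(g_v-20(2-s_v)\big)<17 .
\]
Every term on the left is non-negative, so every term is less than $17$. It follows that $\sum_vs_v=k$, that each $s_v$ is $1$ or $2$, and that $|y_v-10v|<1$ whenever $s_v=1$. The set $I=\{v:s_v=2\}$ has size $k-N=t$.

We also get $C\subset(5,10N+5)$. Hence each point of $C$ is closer to every pair point than to $-10N$. If an optimal partial flow sent any weight from $-10N$, we could improve it by sending discarded weight from the pair points instead. So the inliers $R'$ of $R$ are exactly the pair points. Write $x=x_S$ and $x'=x_{R'}$, so that $\W_-^2(R,S)=\int(x-x')^2$.

On a block $v\in I$ we have $x'=x_{S_I}$. On a block $v\notin I$ we claim that, pointwise,
\[
(x-x')^2\ge(y_v-x')^2+\tfrac13(x-y_v)^2 .
\]
This is clear where $x=y_v$. Elsewhere $x\notin J_v$, so $a:=|x-x'|\ge4$. Then $|y_v-x'|\le2\le a/2$ and $|x-y_v|\le3a/2$, so the right side is at most $a^2/4+3a^2/4=a^2$. Integrating over block $v$, and using $\alpha^2+\beta^2/3\ge(\alpha+\beta)^2/4$, gives
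\[
\int(x-x')^2\ge20+\int\Big[(y_v-10v)^2+\tfrac13(x-y_v)^2\Big]\ge20+\frac14\int(x-10v)^2 .
\]
On this block $x_{S_I}=10v$. Summing over all blocks and applying~(\ref{for-quant}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-line}]
Put
\[
H=\sum_{uv\in E}H_{uv},\qquad D=(4H|E|)^2,\qquad B=Dc^*+H-20N\binom t2 .
\]
If $I$ is a clique of size $t$, then $m\,\Cost(\PP,S_I)\le B$ by Lemma~\ref{lem-edge}.

Conversely, suppose that a feasible $S$ has $m\,\Cost(\PP,S)\le B+1$. Then $\W_-^2(R,S)\le c^*+H/D<c^*+1$. Lemma~\ref{lem-stable} shows that $\W_-^2(R,S)\ge c^*$, and it gives a set $I$ of size $t$ with $\omega:=\W(S,S_I)\le2\sqrt{H/D}$. For an edge $uv$, let $a=\W_-(P_{uv},S_I)\le\sqrt H$. Claim~\ref{cl-tri} gives $\W_-(P_{uv},S)\ge a-\omega$, and therefore
\[
\W_-^2(P_{uv},S)\ge a^2-2a\omega\ge a^2-\frac{4H}{\sqrt D}=a^2-\frac1{|E|}.
\]
(The first inequality is trivial if $a<\omega$.) Let $E(I)$ be the set of edges with both ends in $I$. Summing over all inputs and using Lemma~\ref{lem-edge},
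\[
B+1\ge m\,\Cost(\PP,S)\ge Dc^*+H-20N|E(I)|-1 .
\]
Thus $20N\big(\binom t2-|E(I)|\big)\le2$, so $I$ is a clique.

All numbers in the instance, and also $B$, are polynomially bounded integers or half-integers. This proves strong NP-hardness. An FPTAS run with accuracy $1/(|B|+1)$ would decide \textsc{Clique} in polynomial time.
\end{proof}

\section{An Example against Local Search}\label{sec-local}

The method of~\cite{FKRS} maintains more than $k$ locations, so Theorem~\ref{the-plane} alone does not rule it out. For a finite set $C$ of locations, let $\mathtt{val}(C)$ be the minimum of $\Cost(\PP,S)$ over all $S$ with $\supp(S)\subseteq C$ and $w(S)=n-z$. This is the fixed-support LP of~\cite{YD}. It re-optimizes all weights, flows and outliers, and it may leave some locations unused. We call $C$ \emph{$\rho$-locally optimal} if $\mathtt{val}$ cannot be decreased by inserting at most $\rho$ arbitrary points and deleting any number of points.

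\begin{theorem}\label{the-local}
For all integers $k'\ge k\ge1$ and $\rho\ge1$, there is an instance with $d=1$, $m=2$, $z=1$ and unit weights that has a $\rho$-locally optimal set $C$ of $k'$ locations with
\[
\mathtt{val}(C)=\frac k4,\qquad\text{whereas}\qquad\OPT\le\frac{\rho+1}4 .
\]
\end{theorem}
\begin{proof}
Let $g=\sqrt{\rho+1}$, and define
\[
P_1=\{1-g\}\cup\{2,\dots,k+1\},\qquad P_2=\{1,\dots,k\}\cup\{k+1+g\},\qquad C=\{i+\tfrac12:i\in[k']\}.
\]
Unit weights on $\{1-g/2\}\cup\{2,\dots,k\}$ show that $\OPT\le g^2/4$. Unit weights on the first $k$ points of $C$ show that $\mathtt{val}(C)\le k/4$. Deleting locations never decreases $\mathtt{val}$, so it remains to prove that $\mathtt{val}(C\cup Z)\ge k/4$ whenever $|Z|\le\rho$.

Let $S$ have total weight $k$ and support in $C\cup Z$. At each $s\in\supp(S)$, pair the weight arriving from $P_1$ with the weight arriving from $P_2$. This gives a fractional matching of total weight $k$ between $P_1$ and $P_2$. A unit that pairs $p$ with $q$ at $s$ costs
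\[
\frac{(p-s)^2+(q-s)^2}2\ \ge\ \kappa(p,q):=\frac{(p-q)^2}4+\dist\Big(\frac{p+q}2,\ C\cup Z\Big)^2 .
\]
By the integrality of minimum-cost flows, it suffices to show that every matching with $k$ pairs has $\kappa$-cost at least $k/4$.

If the matching uses neither $1-g$ nor $k+1+g$, it is a bijection between $\{2,\dots,k+1\}$ and $\{1,\dots,k\}$. The differences $p-q$ are then integers with sum $k$, so $\sum(p-q)^2\ge k$.

Otherwise, some pair has $|p-q|\ge g$ and costs at least $(\rho+1)/4$. Each of the other $k-1$ pairs costs at least $1/4$, unless $p=q$ is an integer at distance less than $1/2$ from $Z$. There are at most $\rho$ such integers. So the total is at least $(\rho+1)/4+(k-1-\rho)/4=k/4$.
\end{proof}

Thus local search needs swaps of size $\Omega(k)$ before all its local optima are within a constant factor of $\OPT$.

\section{Conclusions}

Unless $\mathrm{P}=\mathrm{NP}$, $k$-sparse WB with outliers has no PTAS in any dimension $d\ge2$ and no FPTAS for $d=1$. Local search does not give even a bi-criteria constant factor. We do not know whether $1+1/e$ is the right constant in the plane, or whether the line admits a PTAS. Our planar reduction also needs many inputs and nearly exact budgets, and it would be interesting to know whether $(1+\epsilon)z$ outliers permit an approximation scheme in the plane.

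\begin{thebibliography}{99}
\bibitem{AC} M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.}, 43(2), 2011.
\bibitem{AB1} J. Altschuler and E. Boix-Adser\`a. Wasserstein barycenters can be computed in polynomial time in fixed dimension. \emph{JMLR}, 22, 2021.
\bibitem{AB2} J. Altschuler and E. Boix-Adser\`a. Wasserstein barycenters are NP-hard to compute. \emph{SIAM J. Math. Data Sci.}, 4(1), 2022.
\bibitem{AAKZ} G. Anegg, H. Angelidakis, A. Kurpisz, and R. Zenklusen. A technique for obtaining true approximations for $k$-center with covering constraints. In \emph{IPCO}, 2020.
\bibitem{BNSWW} M. de Berg, F. van Nijnatten, R. Sitters, G. Woeginger, and A. Wolff. The traveling salesman problem under squared Euclidean distances. In \emph{STACS}, 2010.
\bibitem{BP} S. Borgwardt and S. Patterson. On the computational complexity of finding a sparse Wasserstein barycenter. \emph{J. Comb. Optim.}, 41, 2021.
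\bibitem{CMSD} K. Cheng, G. Mo, S. Song, and H. Ding. A $(3+\epsilon)$-approximation for fair $k$-means and a matching lower bound. arXiv:2609.07974, 2026.
\bibitem{CKM} V. Cohen-Addad, P. Klein, and C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. \emph{SIAM J. Comput.}, 48(2), 2019.
\bibitem{DN} N. Dupin and F. Nielsen. Partial $k$-means to avoid outliers, mathematical programming formulations, complexity results. arXiv:2302.05644, 2023.
\bibitem{EFS} T. Ezra, M. Feldman, and M. Schlesinger. On the (in)approximability of combinatorial contracts. In \emph{ITCS}, 2024. Numbering as in arXiv:2311.18425.
\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.
\bibitem{FKRS} Z. Friggstad, K. Khodamoradi, M. Rezapour, and M. Salavatipour. Approximation schemes for clustering with outliers. \emph{ACM Trans. Algorithms}, 15(2), 2019.
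\bibitem{FRS} Z. Friggstad, M. Rezapour, and M. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. \emph{SIAM J. Comput.}, 48(2), 2019.
\bibitem{GK} S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. \emph{J. Algorithms}, 31(1), 1999.
\bibitem{ISZ} Z. Izzo, S. Silwal, and S. Zhou. Dimensionality reduction for Wasserstein barycenter. In \emph{NeurIPS}, 2021.
\bibitem{Karp} R. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 1972.
\bibitem{SMD} S. Song, G. Mo, Q. Yang, and H. Ding. Relax and merge: a simple yet effective framework for solving fair $k$-means and $k$-sparse Wasserstein barycenter problems. arXiv:2411.01115, 2024.
\bibitem{Villani} C. Villani. \emph{Topics in Optimal Transportation}. AMS, 2003.
\bibitem{YD} Q. Yang and H. Ding. Approximate algorithms for $k$-sparse Wasserstein barycenter with outliers. In \emph{IJCAI}, pages 5316--5325, 2024.
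\end{thebibliography}

\appendix
\section{Results for any $l>1$}\label{app-l}

Fix $l>1$ and replace $\W_-^2$ by $\W_-^l$ in the definitions of $\Cost$, $\Phi$ and $F$. Use the construction of Section~\ref{sec-plane} with polynomially bounded integers
\[
L\ge(2N/\eta)^{1/(l-1)},\qquad D\ge2|U|\,(2L/\eta)^l .
\]
Claim~\ref{cl-tri} is unchanged, and Claim~\ref{cl-dual} holds with $l$ in place of the exponent $2$.

In Lemma~\ref{lem-yes}, the flow along a wire costs at most $2NL\cdot L^{-l}\le\eta$, so the bound $(1+\eta)T$ still holds. Lemma~\ref{lem-count} does not involve $l$. The function $\psi$ of Lemma~\ref{lem-pot} remains feasible, because $1^l=1$ and $2^l\ge2$.

In Lemma~\ref{lem-snap} we now have $\gamma=\W^l(R',S)\le\eta^lT/(2L)^l$. The weight lost in passing to $Q$ is at most $(2L)^l\gamma\le\eta T$, so~(\ref{for-Q}) holds. Minkowski's inequality gives $F(Q)^{1/l}\le\Phi(S)^{1/l}+\eta T^{1/l}$. As before, $F(Q)\ge(1+1/e-13\eta)T$ in the No case, and hence
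\[
\Phi(S)\ge\Big((1+1/e-13\eta)^{1/l}-\eta\Big)^l\,T .
\]
The ratio of this bound to $(1+\eta)T$ tends to $1+1/e$ as $\eta\to0$. Taking $\eta$ small enough in terms of $\epsilon$ and $l$ proves Theorem~\ref{the-plane} for the exponent $l$.

\end{document}
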